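# An Optimal F-Discrepancy Bound for Regression Tree Learning

Claude

*Autonomous unpublished manuscript*

Abstract— **When a function of bounded Hardy–Krause variation on $[0,1]^n$ is observed on a set with F-discrepancy $\delta$, the tree with $K$ leaves that minimizes the empirical error is known to come within $O(K\delta)$ of the best tree of that size. Here this bound is replaced by the best possible one. If the input distribution is known up to discrepancy $\gamma\le\delta$, a two-step estimator with at most $K$ leaves has excess risk of order $\delta+\min\{K\delta,K^{-1/n}\sqrt\delta\}+\min\{K\gamma,K^{-2/n}\}$, with a constant independent of $n$. A matching lower bound holds for all learning rules, all $K\ge2$ and every fixed $n\ge2$. In particular, when the distribution is known, the excess risk is $O(\delta^{1/2+1/(2n+2)})$ uniformly in $K$, whereas empirical error minimization has no rate that is uniform in $K$. The bounds extend to noisy observations.**

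## I. Introduction

A regression tree approximates an unknown function by a constant on each cell of a recursive partition of the input space [1]. When the number of leaves is limited to $K$, the natural benchmark is the best tree of that size. The amount by which a learned tree falls short of it is the *excess risk*.

Oracle inequalities for trees are given in [2]–[4]. In [4] it is shown that, for $N$ i.i.d. inputs in dimension $n$, the root mean square error of the empirical minimizer exceeds that of the best tree by $O(\sqrt{K\log(Nn)/N})$. In [5], lower bounds are proved for the total error of trees on additive targets. These results do not control the integral risk when the inputs are an arbitrary chosen set.

That case is treated by Cervellera, Gaggero and Macciò [6], whose work is the closest to the present one. For a target $g$ of bounded Hardy–Krause variation and a sample with F-discrepancy $\delta$, their Theorem 2 bounds the excess risk of the empirical minimizer by $2\bar V\delta$. Here $\bar V$ is the supremum of the variation of $(g-f)^2$ over trees $f$. It is shown to be finite through an estimate that is linear in $K$ and exponential in $n$, so the guarantee is lost for large trees.

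In this paper the optimal guarantee is determined. The learner is given a reference distribution within discrepancy $\gamma\le\delta$ of the input distribution $F$. This covers a known $F$ ($\gamma=0$), a pool of unlabelled inputs, and the absence of any side information ($\gamma=\delta$). For targets with variation at most $V$, and $n,K\ge2$, the minimax excess risk is proved to lie between $cn^{-2}V^2\Psi$ and $82V^2\Psi$, where $c>0$ is an absolute constant and

$$
\Psi(K,\delta,\gamma)=\delta+\min\{K\delta,\;K^{-1/n}\sqrt\delta\}+\min\{K\gamma,\;K^{-2/n}\}. \tag{1}
$$

For fixed $n\ge2$ and $V$, the results give the following exact orders of the worst-case excess risk.

| Learning rule | Given $K\ge 2$ | Supremum over $K$ |
|---|---|---|
| Empirical minimizer of [6] | $\min\{K\delta,1\}$ | $1$ |
| Best rule using the sample only | $\delta+\min\{K\delta,K^{-2/n}\}$ | $\delta^{2/(n+2)}$ |
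| Best rule knowing $F$ | $\delta+\min\{K\delta,K^{-1/n}\sqrt\delta\}$ | $\delta^{(n+2)/(2n+2)}$ |

The last exponent exceeds $1/2$ in every dimension, and no additional leaves are needed to obtain it.

The estimator combines two existing ideas. One is fitting under a constraint on the variation [7], [8]. The other is training a simple model on inputs labelled by a richer one [9], [10]. The contribution here is the rate (1) and the proof that it cannot be improved.

Section II fixes the setting, and Section III proves the upper bound. Section IV applies it to the usual sampling scenarios. Section V constructs the examples that give the lower bounds.

## II. Regression Trees and Discrepancy

Let $X=[0,1]^n$ and $\mathbf 1=(1,\dots,1)$. A *box* is a product of $n$ intervals, each open or closed at either end. It is *anchored* if every side has the form $[0,t]$ or $[0,t)$. The indicator of a set $B$ is $\chi_B$.

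We denote by $\mathcal T_K$ the functions that are constant on the leaves of a recursive axis-parallel partition of $X$ with at most $K$ leaves. A cutting hyperplane may be assigned to either side. The number of leaves of a tree $f$ is $L(f)$.

The target $g$ is observed on $\Sigma_N=\{\boldsymbol x_1,\dots,\boldsymbol x_N\}$, whose empirical measure is $F_N$. Unless stated otherwise, the outputs are $y_j=g(\boldsymbol x_j)$. For a Borel probability measure $F$ on $X$, put

$$
R(f)=\int(g-f)^2\,dF,\qquad R_K^\circ=\inf_{f\in\mathcal T_K}R(f),\qquad \mathcal E_K(f)=R(f)-R_K^\circ .
$$

The empirical error $R_{\rm emp}$ is defined like $R$, with $F_N$ in place of $F$. The estimator of [6] is a minimizer $f_N^*$ of $R_{\rm emp}$ over $\mathcal T_K$. Its empty leaves, if any, take values between the extreme outputs.

*Definition 1:* For a finite signed measure $\nu$, let $\|\nu\|_\square=\sup_B|\nu(B)|$, where $B$ ranges over boxes. The *F-discrepancy* of $\Sigma_N$ is $D_F(\Sigma_N)=\|F-F_N\|_\square$.

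Every box is an increasing union of closed boxes, so this agrees with the definition in [6].

*Definition 2:* The Vitali variation of a function is the supremum, over grid partitions, of the sum of the absolute values of its alternating sums on the vertices of the cells. The *Hardy–Krause variation* $V_{\rm HK}(\varphi)$ is the sum of the Vitali variations of $\varphi$ on the faces $\{x_i=1\text{ for }i\notin I\}$, over nonempty $I\subseteq\{1,\dots,n\}$.

We use the norm $\|\varphi\|_*=|\varphi(\mathbf 1)|+V_{\rm HK}(\varphi)$. For products of univariate functions, the definition gives

$$
\Big\|\prod_i\varphi_i(x_i)\Big\|_*=\prod_i\big(|\varphi_i(1)|+\operatorname{Var}\varphi_i\big). \tag{2}
$$

*Definition 3:* Let $V>0$, $0<\delta\le1$ and $0\le\gamma\le\delta$. An instance $(g,F,\Sigma_N,Q)$, with $Q$ a probability measure on $X$, is *admissible* if

$$
V_{\rm HK}(g)\le V,\qquad D_F(\Sigma_N)\le\delta,\qquad \|F-Q\|_\square\le\gamma .
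$$

A *learning rule* receives $\Sigma_N$, the outputs, $Q$ and the parameters $K,V,\delta,\gamma$. It returns an element of $\mathcal T_K$.

A learner with no side information can always take $Q=F_N$ and $\gamma=\delta$.

## III. Convergence Analysis

Let $\mathcal S_V$ be the set of finite sums $\alpha_0+\sum_{l\ge1}\alpha_l\chi_{A_l}$, where the $A_l\ne X$ are anchored boxes and $\sum_{l\ge1}|\alpha_l|\le V$. By (2), its elements have variation at most $V$. The first lemma collects known facts [11], [12]. A proof is included because no continuity of the target is assumed.

*Lemma 1:* Let $V_{\rm HK}(\varphi)\le V$. Then $\varphi$ agrees on any finite set with an element of $\mathcal S_V$, and it is a uniform limit of elements of $\mathcal S_V$. Moreover, $\sup\varphi-\inf\varphi\le V$, and for every box $B$ and finite signed measure $\nu$,

$$
\Big|\int_B\varphi\,d\nu\Big|\le\|\varphi\|_*\,\|\nu\|_\square . \tag{3}
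$$

*Proof:* Let $Z$ be a finite product grid containing $\mathbf 0$ and $\mathbf 1$. Telescoping in each coordinate gives, for $\boldsymbol z\in Z$,

$$
\varphi(\boldsymbol z)=\varphi(\mathbf 1)+\sum_{\boldsymbol t\in Z\setminus\{\mathbf 1\}}\alpha_{\boldsymbol t}\,\chi_{[\mathbf 0,\boldsymbol t]}(\boldsymbol z). \tag{4}
$$

Up to sign, $\alpha_{\boldsymbol t}$ is the alternating sum on the cell with lower vertex $\boldsymbol t$ in the face indexed by $\{i:t_i<1\}$. Hence $\sum|\alpha_{\boldsymbol t}|\le V$, which proves the first claim.

Let $d_i(s,s')$ be the supremum of the absolute change in $\varphi$ when $x_i$ moves from $s$ to $s'$ with the other coordinates fixed. For $s_0<\dots<s_p$ we have $\sum_l d_i(s_{l-1},s_l)\le V$. Indeed, choose a pair of points for each $l$ and apply (4) on a grid containing them all. The $l$-th difference involves only coefficients with $s_{l-1}\le t_i<s_l$.

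Let $\Phi_i(s)$ be the supremum of these sums within $[0,s]$. Then $\Phi_i$ is bounded and nondecreasing, and $d_i(s,s')\le|\Phi_i(s)-\Phi_i(s')|$.

Given $\tau>0$, let $r_i$ map each of the finitely many level sets of $\lfloor\Phi_i/\tau\rfloor$ to one of its points, and put $r=(r_1,\dots,r_n)$. Then $|\varphi-\varphi\circ r|\le n\tau$. Since each $r_i$ is nondecreasing, the sets $\{r(\boldsymbol x)\le\boldsymbol t\}$ are anchored boxes. Formula (4) therefore shows that $\varphi\circ r\in\mathcal S_V$.

Elements of $\mathcal S_V$ have oscillation at most $V$. Since boxes are closed under intersection, their integrals over $B$ are at most $(|\alpha_0|+V)\|\nu\|_\square$ in absolute value, where $\alpha_0$ is the value at $\mathbf 1$. Taking $V=V_{\rm HK}(\varphi)$ and passing to the limit completes the proof. ∎

Next we approximate by trees, with a constant that does not depend on $n$. The partition is in the spirit of the bracketing constructions for Lebesgue measure in [13], [14].

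*Lemma 2:* For $\varphi\in\mathcal S_V$ and $K\ge1$, there is $f\in\mathcal T_K$ with $\sup|\varphi-f|\le eVK^{-1/n}$. Consequently, $R_K^\circ\le e^2V^2K^{-2/n}$ whenever $V_{\rm HK}(g)\le V$.

*Proof:* If $K^{1/n}<2e$, a constant with error at most $V/2$ suffices. Otherwise put $m=n(K^{1/n}/e-1)$, so that $m\ge nK^{1/n}/(2e)$.

Give the $l$-th term of $\varphi$ the weight $|\alpha_l|$, and split the coordinates in the order $1,\dots,n$. Call a term *active* at a node if the sides of $A_l$ contain the intervals already chosen for that node.

To split coordinate $i$, let $M(t)$ be the total weight of the active terms whose $i$-th side does not contain $t$. This is a nondecreasing step function. Create a child for each nonempty interval $I_j=\{t:\lfloor mM(t)/V\rfloor=j\}$. In that child, two kinds of terms cease to be active:

- Those whose $i$-th side misses $I_j$ vanish on the child. Their total weight is $\min_{I_j}M\ge jV/m$.
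- Those whose $i$-th side meets $I_j$ without containing it have total weight $\max_{I_j}M-\min_{I_j}M<V/m$.

By the first property, the indices along a path satisfy $j_1+\dots+j_n\le m$. The number of leaves is thus at most

$$
\binom{\lfloor m\rfloor+n}{n}\le\Big(\frac{e(m+n)}{n}\Big)^n=K .
$$

Only terms of the second kind can vary on a leaf, so the oscillation there is at most $nV/m\le2eVK^{-1/n}$. Assign to each leaf the midpoint of the range of $\varphi$ on it. The bound on $R_K^\circ$ follows from Lemma 1. ∎

The third lemma describes the effect of changing the measure.

*Lemma 3:* Let $V_{\rm HK}(\varphi)\le V$, and let $P,P'$ be probability measures with $\|P-P'\|_\square\le\beta$. There is a number $C_0$ such that every tree $f$ with values in $[\inf\varphi,\sup\varphi]$ satisfies

$$
\Big|\int(\varphi-f)^2\,d(P-P')-C_0\Big|\le3L(f)V^2\beta .
$$

If such an $f\in\mathcal T_K$ minimizes $\int(\varphi-f)^2dP'$ over $\mathcal T_K$ to within $\tau$, then it minimizes $\int(\varphi-f)^2dP$ to within $\tau+6KV^2\beta$.

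*Proof:* Subtract $\varphi(\mathbf 1)$ from both functions, so that $\|\varphi\|_*\le V$ and $|f|\le V$. Take $C_0=\int\varphi^2d(P-P')$. By (3), each leaf contributes at most $3V^2\beta$ in absolute value to $\int(f^2-2f\varphi)\,d(P-P')$.

For the second claim, apply the first to $f$ and to a competitor. Clipping the competitor to $[\inf\varphi,\sup\varphi]$ can only reduce its error. ∎

In particular,

$$
\mathcal E_K(f_N^*)\le V^2\min\{6K\delta,1\}. \tag{5}
$$

Section V shows that this is the true order for $f_N^*$, so a better rate requires another estimator. Define $\hat f$ in two steps.

1. Choose $\hat g\in\mathcal S_V$ with $\hat g(\boldsymbol x_j)=y_j$ for all $j$. By (4), this is a feasible linear program on the grid generated by the sample.
2. If $K\gamma\le K^{-2/n}$, let $\hat f\in\mathcal T_K$ have values in $[\min\hat g,\max\hat g]$ and minimize $\int(\hat g-f)^2dQ$ to within $V^2\delta$. Otherwise, let $\hat f$ be the tree given by Lemma 2 for $\hat g$.

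*Theorem 1:* For all $n,K\ge1$ and every admissible instance,

$$
\mathcal E_K(\hat f)\le82\,V^2\,\Psi(K,\delta,\gamma)\le82\,V^2\Big(2\delta^{\frac{n+2}{2n+2}}+\gamma^{\frac{2}{n+2}}\Big).
$$

*Proof:* Write $\|\cdot\|$ for the norm of $L^2(F)$. Put $h=g-\hat g$, and let $hF$ be the signed measure with density $h$ with respect to $F$.

The function $h$ has variation at most $2V$ and vanishes on $\Sigma_N$, so $\|h\|_*\le4V$. Apply (3) to $h$, first with $\nu=F-F_N$ and then with $\nu=hF$. This gives

$$
\|hF\|_\square\le4V\delta,\qquad \|h\|^2\le16V^2\delta . \tag{6}
$$

If $K\gamma>K^{-2/n}$, then

$$
\mathcal E_K(\hat f)\le R(\hat f)\le\big(4V\sqrt\delta+eVK^{-1/n}\big)^2\le24V^2(\delta+K^{-2/n})\le24V^2\Psi .
$$

Now suppose $K\gamma\le K^{-2/n}$, and put $\tau=V^2(\delta+6K\gamma)$. Let $f\in\mathcal T_K$ have values in $[\inf g,\sup g]$. Lemma 3, applied to $\hat g$, gives $\|\hat g-\hat f\|^2\le\|\hat g-f\|^2+\tau$. Expanding $g=\hat g+h$, we obtain

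$$
R(\hat f)-R(f)\le\tau+J,\qquad J=2\int h\,(f-\hat f)\,dF .
$$

We bound $J$ in two ways. First, $f-y_1$ and $\hat f-y_1$ each have at most $K$ leaves and are bounded in absolute value by $V$. Summing the first inequality of (6) over their leaves gives $J\le16KV^2\delta$.

Second,

$$
\|f-\hat f\|\le2\|\hat g-f\|+\sqrt\tau\le2\sqrt{R(f)}+2\|h\|+\sqrt\tau .
$$

The Cauchy–Schwarz inequality then gives $J\le4\|h\|\sqrt{R(f)}+5\|h\|^2+\tau$.

Using (6) and letting $R(f)$ decrease to $R_K^\circ$, we conclude that

$$
\mathcal E_K(\hat f)\le82V^2\delta+12KV^2\gamma+16\min\Big\{KV^2\delta,\;V\sqrt{\delta R_K^\circ}\Big\}.
$$

Lemma 2 yields the first inequality of the theorem. For the second, bound each minimum in (1) by a weighted geometric mean:

$$
(K\delta)^{\frac1{n+1}}(K^{-1/n}\sqrt\delta)^{\frac n{n+1}}=\delta^{\frac{n+2}{2n+2}},\qquad
(K\gamma)^{\frac2{n+2}}(K^{-2/n})^{\frac n{n+2}}=\gamma^{\frac2{n+2}} .
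$$

Since also $\delta\le\delta^{(n+2)/(2n+2)}$, the claim follows. ∎

Notice that $\Psi\le3K\delta$, so the rate of [6] is retained for small trees.

### A. Extension to noisy observations

Let $y_j=g(\boldsymbol x_j)+\eta_j$. The errors are arbitrary, subject to

$$
\Big|\frac1N\sum_{j:\,\boldsymbol x_j\in B}\eta_j\Big|\le V\zeta\quad\text{for every box }B, \tag{7}
$$

where $\zeta\le1$ is known. In Step 1, choose $\hat g\in\mathcal S_V$ whose residuals $y_j-\hat g(\boldsymbol x_j)$ satisfy (7). An interpolant of the noiseless values shows that this is feasible. Put $\bar\delta=\max\{\delta,\zeta\}$.

*Theorem 2:* Under (7), $\mathcal E_K(\hat f)\le242\,V^2\,\Psi(K,\bar\delta,\gamma)$.

*Proof:* Now $\|hF_N\|_\square\le2V\zeta$. The absolute sample mean and the oscillation of $h$ are both at most $2V$, so $|h|\le4V$ and $\|h\|_*\le6V$. Hence (6) is replaced by

$$
\|hF\|_\square\le8V\bar\delta,\qquad\|h\|^2\le48V^2\bar\delta .
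$$

Since $|f-g(\mathbf 1)|\le V$ and $|\hat f-g(\mathbf 1)|\le5V$, the first estimate of $J$ becomes $96KV^2\bar\delta$. The other steps of the proof of Theorem 1 are unchanged, and the largest coefficient is $2+5\cdot48$. ∎

Suppose the errors are independent, centered and bounded by $\eta^{\max}$. Boxes select at most $N^{2n}$ nonempty subsets of the sample. By Hoeffding's inequality [15], (7) then holds with probability at least $1-\beta$ for $V\zeta=\eta^{\max}\sqrt{2\log(2N^{2n}/\beta)/N}$.

## IV. On the Use of the Bound in Practice

The first case of interest is that of a known $F$. It includes the design of experiments, and also subsampling when the risk is measured on the full data set. Here $Q=F$ and $\gamma=0$.

For every $F$ there are $N$-point sets with $D_F=O_n((\log N)^{n-1/2}/N)$ [16]. With these sets, the bound of [6] is of order $K/N$ up to logarithms, and says nothing when $K$ is comparable to $N$. Theorem 1 gives $N^{-1/2-1/(2n+2)}$, up to logarithms, for all $K$.

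The second case is that of an unknown $F$ and a pool of unlabelled inputs, whose empirical measure serves as $Q$. By (1), the pool is as useful as $F$ itself once $\gamma\le\min\{\delta,K^{-1-1/n}\sqrt\delta\}$.

*Remark.* Regularization on the number of leaves is left open in [6]. Let $\tilde f$ minimize the cost-complexity criterion $R_{\rm emp}(f)+3V^2\delta L(f)$ over the trees in $\mathcal T_K$ with values between the extreme outputs. Lemma 3 gives

$$
R(\tilde f)\le\min_{k\le K}\big(R_k^\circ+6kV^2\delta\big).
$$

Taking $k=\min\{K,\lceil\delta^{-n/(n+2)}\rceil\}$ and using Lemma 2, we get $\mathcal E_K(\tilde f)\le20V^2\delta^{2/(n+2)}$. By Theorem 3 below, for $n\ge2$ this is the best order uniform in $K$ among rules that use only the sample.

## V. Worst-Case Examples

This section proves the following two results. In both, $n,K\ge2$ and $c>0$ is an absolute constant.

*Theorem 3:* For every learning rule, possibly randomized, there is an admissible instance on which the expected excess risk is at least $cn^{-2}V^2\Psi(K,\delta,\gamma)$. The measures $F$ and $Q$ can be taken to have densities. If errors satisfying (7) are allowed, the same holds with $\Psi(K,\bar\delta,\gamma)$.

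*Theorem 4:* However ties are broken, the supremum of $\mathcal E_K(f_N^*)$ over admissible instances is at least $cn^{-2}V^2\min\{K\delta,1\}$.

Choosing $K$ of order $\delta^{-n/(2n+2)}$ or $\gamma^{-n/(n+2)}$ in Theorem 3 shows that both exponents in Theorem 1 are optimal.

The construction uses heavy points to force a good tree to spend one leaf on each of $K$ rows. Light points between the rows must then be attached upwards or downwards, and the data will not reveal which choice is better. By scaling, we take $V=36$ throughout.

### A. Reduction to a grid

We work on a product $\Gamma$ of $n$ intervals of integers. To pass to $X$, divide $X$ into congruent cells indexed by $\Gamma$. Extend functions as constants on the cells, and spread each mass uniformly over its cell.

For $\theta\in(0,1)^n$, the points with relative position $\theta$ in their cells form a copy of $\Gamma$. A box of $X$ restricts to a box of this copy. A tree $f\in\mathcal T_K$ restricts to a function $f_\theta$ that is constant on each part of a partition into at most $K$ boxes.

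Measures of boxes and risks in $X$ are the averages over $\theta$ of their grid counterparts. Thus upper bounds on $\|\cdot\|_\square$ and lower bounds on risks pass from $\Gamma$ to $X$. Trees on $\Gamma$ extend to trees on $X$ with the same risk.

By a *sample for $G$* we mean a finite set of points where the density of $G$ is positive, with $\|F_N-G\|_\square\le\delta/2$. By the Glivenko–Cantelli theorem such sets exist, with discrepancy as small as desired.

### B. A family of optimal trees

Put $k=\lfloor K/2\rfloor$, $q=\lceil K^{1/n}\rceil$ and $\varepsilon=1/(nq)$. Let $m\ge1$ be an integer.

List $\{1,\dots,q\}^n$ as $\boldsymbol z^1,\boldsymbol z^2,\dots$ in reflected Gray order. That is, visit the layers $z_n=1,\dots,q$ in turn, traversing them alternately forwards and backwards in the order for dimension $n-1$. Induction on $n$ gives the following property.

**(G)** In the order induced on any product of intervals, consecutive points differ in exactly one coordinate, and by exactly one.

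Indeed, at a change of layer the next traversal starts where the previous one ended.

Let

$$
\Gamma=\{-m-2q,\dots,m+2q\}\times\{-q,\dots,q\}^{n-2}\times\{1,\dots,2K\}.
$$

For $i=1,\dots,K$ and $j=\lceil i/2\rceil$, define $\boldsymbol u_i\in\mathbb Z^{n-1}$ by

$$
\boldsymbol u_i=\begin{cases}(m+z_1^j,\;z_2^j,\dots,z_{n-1}^j),& i\text{ odd},\\ (m+q+z_1^j,\;z_2^j,\dots,z_{n-1}^j),& i\text{ even}.\end{cases}
$$

*Row $i$* consists of a positive *anchor* $(\boldsymbol u_i,2i)$ and a negative anchor $(-\boldsymbol u_i,2i)$.

Let $W=\{-m+1,\dots,m\}$. For $j\le k$, the *probes* of index $j$ are the points $(w,0,\dots,0,4j-1)$ with $w\in W$. They lie between rows $2j-1$ and $2j$.

Define the functions $s$ and $r$ of $x_1$ by

$$
(s,r)=\begin{cases}(0,0),&|x_1|\le m,\\(-1,\;|x_1|-m),&m<|x_1|\le m+q,\\(1,\;|x_1|-m-q),&|x_1|>m+q,\end{cases}
$$

and set

$$
g_0=s\cdot\Big(1+\varepsilon\Big(r+\sum_{t=2}^{n-1}|x_t|+z_n^{\lceil x_n/4\rceil}\Big)\Big),\qquad \omega=(-1)^{x_1}\chi_W(x_1).
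$$

The function $g_0$ vanishes on the probes. On row $i$ it equals $(-1)^ib_j$, where $j=\lceil i/2\rceil$ and $b_j=1+\varepsilon\sum_tz_t^j\in[1,2]$.

The univariate functions $s$, $sr$, $|x_t|$ and $z_n^{\lceil x_n/4\rceil}$ have norms $\|\cdot\|_*$ at most $7$, $7q$, $3q$ and $2q$, respectively. By (2),

$$
\|g_0\|_*\le7+21(n-1)q\varepsilon\le28,\qquad\|\omega\|_*=4m .
$$

Let $F_0$ give mass $a$ to each anchor and $p/(2m)$ to each probe, where

$$
2Ka+kp=1,\qquad0\le p\le p_0:=\frac{\varepsilon^2}{320K}.
$$

Then $a\ge1/(4K)$, and

$$
10p\le a\varepsilon^2/8,\qquad Kp_0\ge\frac{K^{-2/n}}{1280\,n^2}. \tag{8}
$$

For $\sigma\in\{-1,1\}^k$, let $f_\sigma$ be a tree that cuts only along $x_n$ and has one leaf for each row. The probes of index $j$ join row $2j$ if $\sigma_j=1$, and row $2j-1$ otherwise. The leaf values are the $F_0$-means of $g_0$. On the probes of index $j$,

$$
f_\sigma=\sigma_jc_j,\qquad c_j=\frac{2ab_j}{2a+p}\ge\frac12 . \tag{9}
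$$

Given a partition of $\Gamma$ into boxes, call a row *clean* if some box contains its two anchors and no other anchor.

*Lemma 4:* Let $f$ be constant on each part of a partition of $\Gamma$ into at most $K$ boxes, and let $U$ be the number of rows that are not clean.

(i) The anchors of those $U$ rows contribute at least $Ua\varepsilon^2/8$ to $\int(g_0-f)^2dF_0$.

(ii) For $g=g_0$ or $g=g_0+\omega$, and every $\sigma$, we have $\int(g-f)^2dF_0\ge\int(g-f_\sigma)^2dF_0$.

*Proof:* (i) The clean rows use $K-U$ boxes. The other $2U$ anchors lie in the remaining boxes, of which there are at most $U$.

Suppose a remaining box contains both a positive and a negative anchor. It meets at least two rows, since otherwise its row would be clean. It also contains $(\mathbf 0,2i)$ for each row $i$ that it meets, and none of these rows is clean. As the boxes are disjoint, at most $U/2$ of them are of this kind. Grouping the $2U$ anchors by box and by side therefore gives at most $3U/2$ groups.

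Consider the anchors of a group that belong to odd rows. They correspond to those $j$ in an interval for which $\boldsymbol z^j$ lies in a product of intervals. By (G), their successive values of $g_0$ differ by $\varepsilon$. The same holds for even rows, and values on odd and even rows differ by at least $2$.

A group of $t$ anchors can thus be listed with values $v_1,\dots,v_t$ satisfying $|v_{l+1}-v_l|\ge\varepsilon$. For any constant $v$,

$$
\sum_l(v_l-v)^2\ge\frac12\sum_{l<t}\big[(v_l-v)^2+(v_{l+1}-v)^2\big]\ge\frac{(t-1)\varepsilon^2}4 .
$$

Summing over the groups gives a contribution of at least $(2U-3U/2)a\varepsilon^2/4$.

(ii) Let $\kappa_j$ be the least contribution to the risk of a single constant on the probes of index $j$ together with one adjacent row. By symmetry, it is the same for both rows. Using the value of that row as the constant shows that $\kappa_j\le5p$. Since $\omega$ has mean zero on these probes, every $f_\sigma$ has risk $\sum_j\kappa_j$.

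Suppose rows $2j-1$ and $2j$ are clean. Their boxes contain the grid points immediately below and above every probe of index $j$. Any other box containing such a probe is confined to the layer $x_n=4j-1$. It then contains no anchor, so it is one of the at most $U$ remaining boxes.

Consequently, for all but at most $2U$ indices $j$, both rows are clean and their two boxes cover the probes. One of these boxes then reaches the layer $x_n=4j-1$ and contains all its probes. Those probes and the anchors of that box contribute at least $\kappa_j$.

These sets of points are disjoint from one another and from the anchors counted in (i). By (8), the risk of $f$ is at least

$$
\sum_j\kappa_j-10Up+Ua\varepsilon^2/8\ge\sum_j\kappa_j .\qquad∎
$$

### C. Lower bound for every rule

*Proof of Theorem 3:* We use the classical two-point method. For each term of (1), we give two admissible instances that supply identical data to the rule. We then bound from below the average of their excess risks, for every $f\in\mathcal T_K$. Such a bound also applies to randomized rules.

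*First term.* Let $F=Q$ be uniform on $X$. Take a sample for the uniform measure on $\{x_1>\delta/2\}$, which is within $\delta/2$ of $F$. The targets $\pm V\chi_{\{x_1\le\delta/2\}}$ vanish on the sample and belong to $\mathcal T_K$. Their average excess risk is at least $V^2\delta/2$.

*Second term.* Take $p=p_0$. If $\delta>2Kp$, then $\sqrt{2Kp\delta}\le\delta$, and by (8) the first example suffices. Otherwise put

$$
m=\Big\lceil\max\Big\{\frac{2p}\delta,\sqrt{\frac{2Kp}\delta}\Big\}\Big\rceil,\qquad\ell=\lceil K/m\rceil,\qquad\sigma_j=(-1)^{\lceil j/\ell\rceil}.
$$

Let $F=Q=F_0$. Obtain $G$ from $F_0$ by multiplying the mass of the probe with first coordinate $w$ and index $j$ by $1+\sigma_j(-1)^w$.

Over any interval, the sum of $\sigma_j$ is at most $\ell$ in absolute value, and that of $(-1)^w$ is at most $1$. Therefore

$$
\|G-F_0\|_\square\le\frac{p\ell}{2m}\le\frac p{2m}+\frac{Kp}{2m^2}\le\frac\delta2 . \tag{10}
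$$

Take a sample for $G$ and the targets $g_\pm=g_0\pm h$, where

$$
h=\frac1m\big(\sigma_{\lceil x_n/4\rceil}\,\chi_W(x_1)-\omega\big).
$$

The sequence $\sigma_1,\dots,\sigma_K$ has at most $m$ runs, so (2) gives $\|h\|_*\le8$ and $V_{\rm HK}(g_\pm)\le36$. Moreover, $h$ vanishes wherever $G$ has mass. The two targets therefore give the same outputs.

Let $R_0$ be the optimal risk for $g_0$ under $F_0$, and let $\|\cdot\|$ be the norm of $L^2(F_0)$. For every $f\in\mathcal T_K$,

$$
\tfrac12\big(\|g_+-f\|^2+\|g_--f\|^2\big)=\|g_0-f\|^2+\|h\|^2\ge R_0+\|h\|^2 .
$$

On the other hand, Lemma 4, (9) and the identity $hg_0=0$ give

$$
\|g_\pm-f_{\pm\sigma}\|^2=R_0+\|h\|^2-\frac{2p}m\sum_jc_j .
$$

The average excess risk is thus at least $kp/m$. We have $k\ge K/3$, and $m$ is at most twice the maximum that defines it. Hence

$$
\frac{kp}m\ge\frac1{12}\min\big\{K\delta,\sqrt{2Kp_0\delta}\big\}.
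$$

*Third term.* Take $m=1$, $p=\min\{\gamma,p_0\}$, $g=g_0+\omega$ and $\sigma_j=(-1)^j$. Let $Q=F_0$, and take a sample for $F_0$. Obtain $F_\pm$ by multiplying the probe masses by $1\pm\sigma_j(-1)^w$. Then $\|F_\pm-F_0\|_\square\le p/2\le\gamma/2$, so both choices $F=F_\pm$ are admissible.

Let $R_1$ be the optimal risk for $g$ under $F_0$. Since $F_0=(F_++F_-)/2$, every tree in $\mathcal T_K$ has average risk at least $R_1$. By Lemma 4 and (9),

$$
\int(g-f_{\pm\sigma})^2dF_\pm
=R_1\pm\frac p2\sum_j\sum_{w=0}^1\sigma_j(-1)^w\big((-1)^w\mp\sigma_jc_j\big)^2
=R_1-2p\sum_jc_j .
$$

The average excess risk is at least $kp\ge\frac13\min\{K\gamma,Kp_0\}$.

By (8), the largest of the three lower bounds is at least $cn^{-2}V^2\Psi$.

*Noisy outputs.* Only the case $\zeta>\delta$ needs an argument. Build the first two examples with $\zeta$ in place of $\delta$, but take a sample for $F$ itself, with discrepancy at most $\delta/2$.

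In the first example, report zero outputs. Condition (7) holds because $F_N(\{x_1\le\zeta/2\})\le\zeta$.

In the second, report the values of $g_0$, so that the errors are the values of $\mp h$. By (3) and (10),

$$
\|hF_N\|_\square\le\|hF_0\|_\square+4\delta\le\frac{p\ell}m+\frac{kp}{2m^2}+4\delta\le\frac32\zeta+4\delta\le V\zeta .
$$

The risk calculations and the third example are unchanged. ∎

### D. Lower bound for the empirical minimizer

*Proof of Theorem 4:* Take $m=1$, $p=0$ and $g=g_0$. Then $a=1/(2K)$, and the optimal risk under $F_0$ is zero.

Put $\mu=\min\{\delta/2,a\}$. Obtain $F$ from $F_0$ by moving mass $\mu$ from $(\boldsymbol u_{2j-1},4j-2)$ to $(\boldsymbol u_{2j-1},4j)$, for every $j\le k$. The moves occupy disjoint ranges of $x_n$, so a box gains from at most one and loses from at most one. Hence $\|F-F_0\|_\square\le\delta/2$. Set $Q=F$.

By (5), applied to $F_0$, a sufficiently accurate sample for $F_0$ ensures that every empirical minimizer $f$ has $F_0$-risk at most $a\varepsilon^2/16$. For at least half of the offsets $\theta$, the $F_0$-risk of $f_\theta$ is then below $a\varepsilon^2/8$.

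For these offsets, all rows are clean by Lemma 4(i). Also, $f_\theta$ is positive on the box of row $2j$, since otherwise that row would contribute at least $2a$. This box contains $(\boldsymbol u_{2j-1},4j)$, where $g_0=-b_j\le-1$. Writing $t=\min\{K\delta,1\}$, we obtain

$$
R(f)\ge k\mu/2\ge t/12 .
$$

If $e^2V^2K^{-2/n}\le t/24$, Lemma 2 gives $\mathcal E_K(f)\ge t/24$. Otherwise $K^{-2/n}$ is at least an absolute constant times $t$. Since $f_N^*$ does not use $Q$, Theorem 3 with $\gamma=\delta$ then gives the claim. ∎

## VI. Conclusions

The excess risk that F-discrepancy can guarantee for a tree with $K$ leaves has been determined, up to a constant factor, for every $K\ge2$ and every fixed dimension $n\ge2$. For large trees it is smaller than the bound of [6] by a power of the discrepancy. Knowledge of the input distribution raises the exponent that is uniform in $K$ from $2/(n+2)$ to $(n+2)/(2n+2)$.

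The upper and lower constants differ by a factor of order $n^2$. The lower bounds are worst-case statements, so particular distributions, specially chosen samples or independent noise may allow better rates. Like Theorem 2 of [6], the results concern global optimization over trees and do not cover greedy splitting.
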